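# Which inner steps does the Halpern–Ishikawa algorithm need for a family of pseudocontractive mappings?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Halpern–Ishikawa algorithm of Zegeye and Shahzad finds a common fixed point of finitely many Lipschitz pseudocontractive mappings in a Hilbert space by giving each mapping an inner (Ishikawa) step. We determine which of these steps can be omitted when the other weights may be chosen freely. One can always be omitted. Two in general cannot: we construct two mappings of $\mathbb R^3$, one of them linear, and an anchor and starting point for which every choice of weights fails. However, any number can be omitted if the mappings concerned are Fréchet differentiable at a common fixed point. Strong convergence is then obtained by taking vanishing steps and switching between the mappings along a normal sequence. In finite dimension at least two, for comparable weights obeying the original upper bounds, we also characterize how small the inner steps may be.

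**MSC:** 47H09; 47H25; 47J25; 65J15

**Keywords:** common fixed points; Halpern iteration; Ishikawa iteration; normal sequences; pseudocontractive mappings

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to C$ is *pseudocontractive* if $A=I-T$ is *monotone*, that is,

$$\langle Ax-Ay,x-y\rangle\ge0\qquad(x,y\in C).$$

We write $F(T)$ for its set of fixed points. We call $T$ *differentiable at* $p$ if there is a bounded linear operator $Q$ with $Tx=Tp+Q(x-p)+o(\|x-p\|)$ as $x\to p$ in $C$.

An *$L$-family* consists of $L$-Lipschitz pseudocontractive mappings $T_1,\dots,T_N:C\to C$ with $\mathcal F=\bigcap_iF(T_i)\ne\emptyset$. The set $\mathcal F$ is closed and convex, and $P_{\mathcal F}$ denotes the metric projection onto it.

Ishikawa [1] approximated fixed points of a Lipschitz pseudocontraction of a compact convex set by inserting an inner step into Mann's iteration. Chidume and Mutangadura [2] showed that Mann's iteration itself can fail. For a single mapping there is a second remedy. By results of Bruck [3] and of Chidume and Zegeye [4], a Mann iteration with vanishing steps and an anchor term converges strongly without any inner step.

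Families raise further difficulties. Bauschke's theorem [5] on the cyclic Halpern iteration for nonexpansive mappings assumes that the cyclic compositions have fixed point set $\mathcal F$. For Lipschitz pseudocontractions, Zegeye, Shahzad and Alghamdi [6] assumed that $\mathcal F$ has an interior point, and Daman and Zegeye [7] assumed that $\langle T_ix-x,T_jx-x\rangle\ge0$. Zegeye and Shahzad [8] removed both assumptions by means of the scheme

$$\begin{cases}y_{ni}=(1-\beta_{ni})x_n+\beta_{ni}T_ix_n,\qquad i=1,\dots,N,\\[2pt] x_{n+1}=\alpha_nu+(1-\alpha_n)\Big(\theta_{n0}x_n+\sum_{i=1}^N\theta_{ni}T_iy_{ni}\Big).\end{cases}\tag{1.1}$$

Here $x_0,u\in C$. We allow all parameters to range over $[0,1]$, subject to $\sum_{i=0}^N\theta_{ni}=1$.

**Theorem ZS** ([8], Theorem 3.2) *Suppose that the $\theta_{ni}$ are bounded away from zero, that $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and that*

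$$\beta_{ni}=\beta_n,\qquad \theta_n:=\sum_{i=1}^N\theta_{ni}\le\beta_n\le\beta<\frac1{\sqrt{1+L^2}+1}.\tag{1.2}$$

*Then, for every $L$-family, (1.1) converges strongly to $P_{\mathcal F}u$.*

Scheme (1.1) uses both remedies, although the anchor alone is enough for one mapping. This suggests a question: *for which sets of indices $i$ can one take $\beta_{ni}=0$ for all $n$, if the other parameters may be chosen at will?*

Without inner steps, weights in fixed proportions cannot work, since two skew linear operators $I-T_i$ may cancel. The question therefore concerns weights that vary with $n$, possibly in response to the mappings. We obtain three answers.

- Two inner steps cannot in general be omitted, even if the weights are chosen with full knowledge of the mappings (Theorem 3.1).
- One inner step can always be omitted. Any number can be omitted if each mapping concerned is differentiable at a point of $\mathcal F$. The weights can be fixed in advance (Theorem 3.2).
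- In dimension at least three these cases give an exact classification (Corollary 3.3).

In particular, no linear or smooth family could serve as the counterexample. The example also gives a lower bound on the size of nonzero inner steps. In finite dimension this bound is exact for comparable weights satisfying (1.2) (Theorem 3.4).

The convergence proof draws on several earlier ideas. Invariant means are used as in Takahashi [9]. Lemma 2.1 is a form of Zarantonello's inequality [10], and Lemma 2.2 gives differentiability the role that oddness has in the ergodic theorems of Baillon and of Brézis and Browder [11]. Lemma 2.5 is a deterministic nonlinear counterpart of the random ergodic theorem [12]. Orders satisfying normality-type conditions have been used for products of projections [13]. Our anchor weights discretize an anchored flow of the kind studied for one operator in [14].

## 2 Preliminaries

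A *mean* is a positive linear functional $\mu$ on $\ell^\infty$ with $\mu(1)=1$. We write $\mu(a_k)$ for its value on $\{a_k\}$. The *barycenter* $\mu(v_k)$ of a bounded sequence in $C$ is the point of $C$ defined by $\langle\mu(v_k),h\rangle=\mu\langle v_k,h\rangle$ for $h\in H$. For $U:C\to C$ put

$$\delta_U(x,y)=\|x-y\|^2-\|Ux-Uy\|^2 .$$

Given $\{v_k\}$, let $\Delta(U,\mu)$ be the number obtained by applying $\mu$ to $\delta_U(v_k,v_l)$, first in $l$ and then in $k$.

**Lemma 2.1** *Let $U$ be nonexpansive and $\{v_k\}\subset C$ bounded. Put $z=\mu(v_k)$ and $z'=\mu(Uv_k)$. Then*

$$\mu\,\delta_U(v_k,y)=\tfrac12\Delta(U,\mu)+\|z-y\|^2-\|z'-Uy\|^2\qquad(y\in C).\tag{2.1}$$

*In particular, $\|z'-Uz\|^2\le\frac12\Delta(U,\mu)$.*

*Proof* Expanding the squares shows that $\mu\|v_k-y\|^2-\|z-y\|^2$ is half the iterated mean of $\|v_k-v_l\|^2$. Subtract the corresponding identity for $Uv_k$ and $Uy$. For the last assertion take $y=z$ and use $\delta_U\ge0$. $\square$

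**Lemma 2.2** *Let $U$ be nonexpansive and differentiable at $p\in F(U)$, and let $\{v_k\}\subset C$ be bounded. If $\mu\,\delta_U(v_k,p)=0$, then $\Delta(U,\mu)=0$.*

*Proof* Translate so that $p=0$, and let $Q$ be a derivative of $U$ there. Apply Lemma 2.1 with mass $\lambda\in(0,1)$ at $x$ and mass $1-\lambda$ at $0$. This gives $\|U(\lambda x)-\lambda Ux\|^2\le\lambda\,\delta_U(x,0)$, and hence

$$\|Ux-Qx\|\le\big(\delta_U(x,0)/\lambda\big)^{1/2}+\lambda^{-1}\|U(\lambda x)-Q(\lambda x)\|.$$

Put $x=v_k$ and apply $\mu$. The first term on the right has mean zero by the Cauchy–Schwarz inequality. The second tends to zero uniformly in $k$ as $\lambda\to0$. Thus $\mu\|Uv_k-Qv_k\|=0$.

Let $\phi(x)=\|x\|^2-\|Qx\|^2$. It follows that $\mu\,\phi(v_k)=0$ and that $\Delta(U,\mu)$ is the iterated mean of $\phi(v_k-v_l)$. For $x\in C$ we have $\|Qx\|=\lim_{\lambda\downarrow0}\|U(\lambda x)\|/\lambda\le\|x\|$, so $\phi\ge0$ on $C$. Therefore

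$$\phi(v_k-v_l)=2\phi(v_k)+2\phi(v_l)-4\phi\Big(\frac{v_k+v_l}2\Big)\le2\phi(v_k)+2\phi(v_l).$$

Taking means gives $\Delta(U,\mu)\le0$. The reverse inequality holds because $\delta_U\ge0$. $\square$

**Lemma 2.3** *Let $T=I-A:C\to C$ be Lipschitz and pseudocontractive, and let $\{v_k\}\subset C$ be bounded. If $\mu\|Av_k\|=0$, then $z=\mu(v_k)$ lies in $F(T)$.*

*Proof* We use Minty's argument. Taking means in $\langle Ay-Av_k,y-v_k\rangle\ge0$ gives $\langle Ay,y-z\rangle\ge0$ for $y\in C$. Choose $y=z-sAz$ with $0<s<1$, divide by $s$, and let $s\to0$. We obtain $-\|Az\|^2\ge0$. $\square$

If $R:C\to C$ is Lipschitz, the equation $\xi'=-(I-R)\xi$ with $\xi(0)=x\in C$ has a unique solution $\xi(t)=S(t)x$ in $C$ for $t\ge0$. Indeed, Picard iteration for

$$\xi(t)=e^{-t}x+\int_0^te^{s-t}R\xi(s)\,ds$$

stays in $C$. We call $S$ the *flow of $R$*.

**Lemma 2.4** *Let $S$ be the flow of an $L$-Lipschitz pseudocontraction $T=I-A$, and let $\tau=1/(1+L)$.*

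(i) *For $0\le t\le\tau$ we have $0\le\delta_{S(t)}\le\delta_{S(\tau)}$.*

(ii) *$F(S(\tau))=F(T)$.*

(iii) *If $T$ is differentiable at $p\in F(T)$, then so is $S(\tau)$.*

*Proof* By monotonicity, $\|S(t)x-S(t)y\|$ is nonincreasing in $t$. This gives (i).

Taking $y=S(h)x$ and letting $h\to0$, we get $\|AS(t)x\|\le\|Ax\|$. Hence $\|S(t)x-x\|\le t\|Ax\|$, and

$$\|x-S(\tau)x-\tau Ax\|\le\int_0^\tau(1+L)t\|Ax\|\,dt=\tfrac\tau2\|Ax\|.$$

This implies (ii).

For (iii), let $p=0$ and write $Ax=Gx+o(\|x\|)$ with $G$ bounded and linear. Since $\|S(t)x\|\le\|x\|$,

$$S(\tau)x=e^{-\tau G}x-\int_0^\tau e^{(t-\tau)G}(A-G)S(t)x\,dt=e^{-\tau G}x+o(\|x\|).\qquad\square$$

A sequence $\{\sigma_k\}_{k\ge0}$ in $\{1,\dots,N\}$ is *normal* if every word of length $r$ occurs in it with limiting frequency $N^{-r}$, for every $r$. Almost every sequence is normal. Champernowne's construction [15] gives an explicit one: concatenate all words, ordered by length and then lexicographically.

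A *Cesàro mean* is a mean of the form $\mu(a_k)=\lim_{\mathcal U}K^{-1}\sum_{k<K}a_k$, where $\mathcal U$ is a free ultrafilter on the positive integers. It is shift invariant and vanishes on null sequences. If $\sigma$ is normal and $w$ is a word of length $r\ge0$, then

$$\mu_w(a_k)=N^r\mu\big(a_k\mathbf 1[\sigma_k\cdots\sigma_{k+r-1}=w]\big)$$

is again a mean. We write $iw$ for the letter $i$ followed by $w$.

**Lemma 2.5** *Let $\sigma$ be normal and let $\mu$ be a Cesàro mean. Let $U_1,\dots,U_N:C\to C$ and $p\in C$ satisfy $\|U_ix-p\|\le\|x-p\|$ for all $i$ and $x$. Let $\{v_k\}\subset C$ be bounded with $v_{k+1}-U_{\sigma_k}v_k\to0$, and put $z_w=\mu_w(v_k)$ and $z=\mu(v_k)$.*

(i) *For all $i$ and $w$ we have $\mu_{iw}\,\delta_{U_i}(v_k,p)=0$.*

(ii) *Suppose that, for all $i$ and $w$,*

$$\mu_{iw}(U_iv_k)=U_iz_{iw}\quad\text{and}\quad\|U_iz_{iw}-p\|=\|z_{iw}-p\|.\tag{2.2}$$

*Then $z_i=z=U_iz$ for every $i$.*

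*Proof* The nonnegative numbers $\delta_{U_{\sigma_k}}(v_k,p)$ differ from $\|v_k-p\|^2-\|v_{k+1}-p\|^2$ by a null sequence. Their mean is therefore zero, which gives (i).

For (ii), put $z'_{iw}=\mu_{iw}(U_iv_k)$. If $|w|=r$, shift invariance gives

$$z_w=N^r\mu\big(v_{k+1}\mathbf 1[\sigma_{k+1}\cdots\sigma_{k+r}=w]\big)=\frac1N\sum_iz'_{iw}.$$

Set $E_r=N^{-r}\sum_{|w|=r}\|z_w-p\|^2$. By (2.2), $\|z'_{iw}-p\|=\|z_{iw}-p\|$. Consequently

$$E_{r+1}-E_r=N^{-r-1}\sum_i\sum_{|w|=r}\|z'_{iw}-z_w\|^2\ \ge\ \frac1N\sum_i\|z'_i-z\|^2.\tag{2.3}$$

The last step is Jensen's inequality, because $z'_{iw}$ and $z_w$ average over $w$ to $z'_i$ and $z$.

The sequence $\{E_r\}$ is bounded, and the right side of (2.3) does not depend on $r$. Hence $z'_i=z$ for every $i$. The equality in (2.3) with $r=0$ now gives $E_1=E_0$. But $z$ is also the average of the $z_i$, so $E_1-E_0=N^{-1}\sum_i\|z_i-z\|^2$. Thus $z_i=z$, and $U_iz=U_iz_i=z'_i=z$. $\square$

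We also need two known facts.

**Lemma 2.6** ([1]; see also [8], (3.3)–(3.7)) *Let $T:C\to C$ be $L$-Lipschitz and pseudocontractive. If $p\in F(T)$, $0\le\theta\le\beta\le1$ and $y=(1-\beta)x+\beta Tx$, then*

$$\|(1-\theta)x+\theta Ty-p\|^2\le\|x-p\|^2-\theta\beta(1-2\beta-L^2\beta^2)\|x-Tx\|^2.$$

**Lemma 2.7** ([16]) *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nc_n$, where $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup c_n\le0$. Then $a_n\to0$.*

Finally, if $x^+=\alpha u+(1-\alpha)w$ with $\alpha\in[0,1]$, then for every $q\in H$,

$$\|x^+-q\|^2\le(1-\alpha)\|w-q\|^2+2\alpha\langle u-q,x^+-q\rangle.\tag{2.4}$$

## 3 Main result

We begin with the obstruction.

**Theorem 3.1** *Let $\dim H\ge2$, $N\ge2$ and $L>1$. There are a unit vector $e$ and an $L$-family on $C=H$, with $\mathcal F=\{0\}$ and $T_i=I$ for $i\ge3$, having the following properties. Let $\{x_n\}$ be generated by (1.1) from $x_0=u=e$ with arbitrary parameters, and put $b_n=\theta_{n1}\beta_{n1}+\theta_{n2}\beta_{n2}$.*

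(i) *If $b_n=0$ for all $n$, then $\|x_n\|\ge\frac12$ for all $n$.*

(ii) *If $x_n\to0$, then*

$$\lim_{n\to\infty}\ \sup_{m\ge n}\ \frac{\sum_{k=n}^m\alpha_k}{1+\sum_{k=n}^mb_k}=0.\tag{3.1}$$

*If $\dim H\ge3$, the mapping $T_2$ can be taken linear.*

*Proof* Let $V$ be a subspace with orthonormal basis $e,e_1,e_2$ if $\dim H\ge3$, and with orthonormal basis $e,e_1$ if $\dim H=2$. For $x\in V\setminus\{0\}$ write

$$r=\|x\|,\qquad\hat x=x/r,\qquad c=\langle\hat x,e\rangle,\qquad g=\max\{0,1-2c\}.$$

Define $M:V\to V$ by $M0=0$ and

$$Mx=r\big[c\hat x-e+g(\hat x-2e)\big].$$

This mapping is continuous, and it is locally Lipschitz away from $0$. Where $x\neq0$ and $c\ne\frac12$, its derivative is

$$M'(x)=(\hat xe^{\mathsf T}-e\hat x^{\mathsf T})+(c+g)(I-\hat x\hat x^{\mathsf T})+\mathbf 1[c<\tfrac12]\,(\hat x-2e)(\hat x-2e)^{\mathsf T}.$$

The first term is skew. The other two are positive semidefinite, since $c+g=\max\{c,1-c\}$. The three norms are at most $1$, $2$ and $9$. Hence $M$ is monotone and $12$-Lipschitz. Direct computation gives

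$$\langle Mx,\hat x\rangle=rg^2,\qquad\langle x-Mx,e\rangle=r\big[1+c(1-c)+g(2-c)\big].\tag{3.2}$$

Let $Kx=\langle x,e_1\rangle e-\langle x,e\rangle e_1$ and $M_1=M+\frac12K$. The second operator depends on the dimension.

- If $\dim V=3$, let $M_2x=\langle x,e_1\rangle e_2-\langle x,e_2\rangle e_1$. Its zeros are the points $se$, and $\langle M_1(se),e_1\rangle=-s/2$.
- If $\dim V=2$, let $M_2=M-\frac12K$. Then $M_1-M_2=K$ is injective.

In both cases $M_1$ and $M_2$ are monotone and $13$-Lipschitz, and $0$ is their only common zero. Extend each to $H$ by taking its direct sum with the identity of $V^\perp$. Put $T_i=I-\eta M_i$ for $i=1,2$, where $\eta=\min\{1,(L-1)/13\}$. Together with $T_i=I$ for $i\ge3$, this is an $L$-family with $\mathcal F=\{0\}$.

On the half-space $V_+=\{x\in V:\langle x,e\rangle\ge0\}$ consider

$$\rho(x)=\min\{\|x\|,\,2\langle x,e\rangle\}.$$

This function is nonnegative, positively homogeneous and $2$-Lipschitz. Let $x\in V_+\setminus\{0\}$. Then $0\le g\le1$ and $\rho(x)=r(1-g)$. By (3.2),

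$$\langle x-Mx\mp\tfrac12Kx,\hat x\rangle=r(1-g^2),\qquad\langle x-Mx\mp\tfrac12Kx,e\rangle\ge r/2.$$

When $M_2$ is linear, $M_2x$ is orthogonal to both $x$ and $e$. In either dimension, therefore, each of the points $y=x$, $x-M_1x$, $x-M_2x$ satisfies

$$\langle y,\hat x\rangle\ge\rho(x)\quad\text{and}\quad2\langle y,e\rangle\ge\rho(x).$$

These inequalities are linear in $y$, so they pass to convex combinations. It follows that every $T_i$ maps $V_+$ into itself, and that

$$\rho(w)\ge\rho(x)\qquad\text{for }x\in V_+,\quad w\in\operatorname{conv}\{x,T_1x,T_2x\}.\tag{3.3}$$

For $w\in V_+$ and $s\ge0$ we have

$$\|w+se\|^2\ge\rho(w)^2+s\rho(w)+s^2\ge(\rho(w)+s/2)^2.$$

Since also $2\langle w+se,e\rangle\ge\rho(w)+2s$, we obtain

$$\rho(w+se)\ge\rho(w)+s/2.\tag{3.4}$$

All the iterates lie in $V_+$, and $\|T_iy_{ni}-T_ix_n\|\le L(1+L)\beta_{ni}\|x_n\|$. Compare $x_{n+1}$ with the point obtained by replacing each $y_{ni}$ by $x_n$. Then (3.3) and (3.4) give

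$$\rho(x_{n+1})\ge(1-\alpha_n)\rho(x_n)+\frac{\alpha_n}2-2L(1+L)b_n\|x_n\|.\tag{3.5}$$

As $\rho(x_0)=1$, assertion (i) follows by induction.

For (ii), put $\varepsilon_n=\sup_{k\ge n}\|x_k\|$. Once $\varepsilon_n\le\frac14$, summation of (3.5) from $n$ to $m$ yields

$$\frac14\sum_{k=n}^m\alpha_k\le\varepsilon_n+2L(1+L)\varepsilon_n\sum_{k=n}^mb_k.$$

Since $\varepsilon_n\to0$, this proves (3.1). $\square$

We next choose parameters for the convergence theorem. Fix a normal sequence $\sigma$ and put $\tau=1/(1+L)$. Choose $\theta_n\in(0,1]$ such that

$$t_n:=\sum_{k<n}\theta_k\to\infty,\qquad t_n\theta_n\to0.\tag{3.6}$$

For instance, $\theta_n=(n+1)^{-2/3}$ will do. Set

$$\alpha_n=\frac{\theta_n}{1+t_{n+1}},\qquad j(n)=\sigma_{\lfloor t_n/\tau\rfloor}.\tag{3.7}$$

For constants $\beta_1,\dots,\beta_N\in[0,\tau)$, consider

$$\begin{cases}y_n=(1-\beta_{j(n)})x_n+\beta_{j(n)}T_{j(n)}x_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)\big((1-\theta_n)x_n+\theta_nT_{j(n)}y_n\big).\end{cases}\tag{3.8}$$

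This is an instance of (1.1) in which one mapping is active at each step.

**Theorem 3.2** *Let $T_1,\dots,T_N:C\to C$ be an $L$-family, and let $J=\{i:\beta_i=0\}$. Assume one of the following:*

(a) *each $T_i$ with $i\in J$ is differentiable at some point $p_i\in\mathcal F$;*

(b) *$J$ has at most one element.*

*Then, for all $x_0,u\in C$, the sequence defined by (3.6)–(3.8) converges strongly to $P_{\mathcal F}u$.*

*Proof* Put $q=P_{\mathcal F}u$, and define

$$A_i=I-T_i,\qquad R_i=T_i\circ(I-\beta_iA_i),\qquad B_i=I-R_i.$$

Let $S_i$ be the flow of $R_i$, let $U_i=S_i(\tau)$, and let $\Gamma$ be a common Lipschitz constant of the $B_i$.

With $y=x-\beta_iA_ix$ we have $B_ix=\beta_iA_ix+A_iy$ and $\|A_iy-A_ix\|\le(\beta_i/\tau)\|A_ix\|$. Thus $\|B_ix\|\le3\|A_ix\|$. For $p\in\mathcal F$, monotonicity gives

$$\begin{aligned}\langle B_ix,x-p\rangle&=\beta_i\langle A_ix,x-p\rangle+\langle A_iy,y-p\rangle+\beta_i\langle A_iy,A_ix\rangle\\&\ge\beta_i(1-\beta_i/\tau)\|A_ix\|^2.\end{aligned}\tag{3.9}$$

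In particular, no flow $S_i$ increases the distance to a point of $\mathcal F$.

*Step 1: reduction to time averages.* Put $w_n=x_n-\theta_nB_{j(n)}x_n$, so that $x_{n+1}=\alpha_nu+(1-\alpha_n)w_n$. By (3.9),

$$\|w_n-q\|^2\le(1+\Gamma^2\theta_n^2)\|x_n-q\|^2.$$

Condition (3.6) gives $\theta_n\to0$ and $\theta_n^2=o(\alpha_n)$. For large $n$, therefore,

$$\|x_{n+1}-q\|^2\le\alpha_n\|u-q\|^2+(1-\alpha_n/2)\|x_n-q\|^2.$$

Hence $\{x_n\}$ is bounded, and $x_{n+1}-x_n\to0$. Multiplying (2.4) by $1+t_{n+1}$, we find

$$(1+t_{n+1})\|x_{n+1}-q\|^2\le(1+t_n)\|x_n-q\|^2+2\theta_n\langle u-q,x_n-q\rangle+o(\theta_n).$$

Define $x(t)=x_n$ for $t_n\le t<t_{n+1}$. Summation gives $\limsup\|x_n-q\|^2\le2\Lambda$, where

$$\Lambda=\limsup_{t\to\infty}\frac1t\int_0^t\langle u-q,x(s)-q\rangle\,ds.$$

It remains to prove $\Lambda\le0$. The integrand is bounded, so we may restrict to $t=K\tau$ with $K$ an integer. Choose a free ultrafilter $\mathcal U$ along which these averages tend to $\Lambda$, and let $\mu$ be its Cesàro mean.

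*Step 2: comparison with the flows.* Put $v_k=x(k\tau)$. We have $x_{n+1}-x_n=-\theta_nB_{j(n)}x_n+o(\theta_n)$, and $j(n)=\sigma_k$ when $k\tau\le t_n<(k+1)\tau$. Since $\theta_n\to0$, it follows that

$$x(k\tau+t)=v_k-\int_0^tB_{\sigma_k}x(k\tau+s)\,ds+o(1)\qquad(k\to\infty),$$

uniformly for $0\le t\le\tau$. By Gronwall's inequality,

$$\sup_{0\le t\le\tau}\|x(k\tau+t)-S_{\sigma_k}(t)v_k\|\to0.\tag{3.10}$$

In particular, $v_{k+1}-U_{\sigma_k}v_k\to0$. We use the notation of Lemma 2.5, whose first part gives

$$\mu_{iw}\,\delta_{U_i}(v_k,p)=0\qquad\text{for all }i,\ w\text{ and }p\in\mathcal F.\tag{3.11}$$

*Step 3: the flows commute with barycenters.* Fix $p\in\mathcal F$. We claim that, for all $i$, $w$ and $t\in[0,\tau]$,

$$\mu_{iw}(S_i(t)v_k)=S_i(t)z_{iw},\qquad\|U_iz_{iw}-p\|=\|z_{iw}-p\|.\tag{3.12}$$

First let $i\notin J$. Integrating (3.9) along the flow gives

$$\delta_{U_i}(x,p)\ge2\beta_i(1-\beta_i/\tau)\int_0^\tau\|A_iS_i(s)x\|^2ds.$$

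Put $h(x)=\int_0^\tau\|A_iS_i(s)x\|\,ds$. By (3.11) and the Cauchy–Schwarz inequality, $\mu_{iw}\,h(v_k)=0$. Moreover,

$$\|S_i(t)x-x\|\le3h(x),\qquad\|A_ix\|\le h(x)/\tau+3(1+L)h(x).$$

Hence $\mu_{iw}(S_i(t)v_k)=z_{iw}$, and Lemma 2.3 gives

$$z_{iw}\in F(T_i)\qquad(i\notin J).\tag{3.13}$$

This proves (3.12) for $i\notin J$.

Now let $i\in J$, so that $S_i$ is the nonexpansive flow of $T_i$. We show that

$$\Delta(U_i,\mu_{iw})=0.\tag{3.14}$$

Under (a), this follows from (3.11) at $p_i$, Lemma 2.4(iii) and Lemma 2.2.

Under (b), every $l\ne i$ lies outside $J$, so $\mu_l(U_lv_k-v_k)=0$ by the preceding paragraph. Also

$$\frac1N\sum_{l=1}^N\mu_l(U_lv_k-v_k)=\mu(v_{k+1}-v_k)=0.$$

Therefore $\mu_i(U_iv_k)=z_i$. Identity (2.1) with $y=p$, together with (3.11), now gives $\Delta(U_i,\mu_i)=0$. Since $\mu_{iw}\le N^{|w|}\mu_i$ on nonnegative sequences, (3.14) follows.

In both cases Lemma 2.4(i) gives $\Delta(S_i(t),\mu_{iw})=0$ for $0\le t\le\tau$. The first part of (3.12) follows from Lemma 2.1. The second follows from (2.1), (3.11) and (3.14).

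*Step 4: conclusion.* By Lemma 2.5(ii), $z_i=z=U_iz$ for all $i$. Using Lemma 2.4(ii) for $i\in J$ and (3.13) for $i\notin J$, we get $z\in\mathcal F$. Then (3.12) gives

$$\mu(S_{\sigma_k}(t)v_k)=\frac1N\sum_iS_i(t)z_i=z\qquad(0\le t\le\tau).$$

Thus the functions

$$f_K(t)=\frac1K\sum_{k<K}\langle u-q,S_{\sigma_k}(t)v_k-q\rangle$$

converge pointwise along $\mathcal U$ to $\langle u-q,z-q\rangle$. They have a common Lipschitz constant on $[0,\tau]$, so the convergence is uniform. By (3.10),

$$\Lambda=\lim_{\mathcal U}\frac1\tau\int_0^\tau f_K(t)\,dt=\langle u-q,z-q\rangle\le0,$$

because $z\in\mathcal F$ and $q=P_{\mathcal F}u$. $\square$

The two theorems combine into a classification.

**Corollary 3.3** *Let $\dim H\ge3$, $L>1$ and $J,D\subset\{1,\dots,N\}$. Consider all $L$-families on closed convex subsets of $H$ in which each $T_i$ with $i\in D$ is differentiable at some point of $\mathcal F$. For scheme (1.1), restricted by $\beta_{ni}=0$ for $i\in J$, the following are equivalent.*

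(i) *One choice of parameters gives $x_n\to P_{\mathcal F}u$ for all these families and all $x_0,u$.*

(ii) *For each of these families and each $x_0,u$, some choice of parameters gives $\liminf_n\operatorname{dist}(x_n,\mathcal F)=0$.*

(iii) *Either $|J|\le1$ or $J\subset D$.*

*Proof* Theorem 3.2, with $\beta_i=\tau/2$ for $i\notin J$, shows that (iii) implies (i). Clearly (i) implies (ii). If (iii) fails, renumber so that $1\in J\setminus D$ and $2\in J$. In the family of Theorem 3.1 all mappings other than $T_1$ are linear, so that family contradicts (ii). $\square$

We now return to the setting of Theorem ZS and allow its weights to tend to zero. In finite dimension, the necessary condition (3.1) gives the exact threshold.

**Theorem 3.4** *Let $2\le\dim H<\infty$, $N\ge2$ and $L>1$. Assume (1.2), let $\alpha_n\in[0,1)$, and suppose that $\theta_{ni}\ge a\theta_n$ for some $a>0$, all $n$ and all $i\ge1$. Then (1.1) converges to $P_{\mathcal F}u$ for every $L$-family and all $x_0,u$ if and only if $\sum\alpha_n=\infty$ and (3.1) holds with $b_n=\theta_n\beta_n$.*

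*Proof* Taking every $T_i=I$ and $x_0\ne u$ shows that $\sum\alpha_n=\infty$ is necessary. Since $\theta_{n1}+\theta_{n2}\le\theta_n$, Theorem 3.1(ii) shows that (3.1) is necessary.

Conversely, the two conditions imply $\alpha_n\to0$ and $\sum b_n=\infty$. Put $w_n=\theta_{n0}x_n+\sum_i\theta_{ni}T_iy_{ni}$. If $\theta_n>0$, this is the convex combination of the points $(1-\theta_n)x_n+\theta_nT_iy_{ni}$ with weights $\theta_{ni}/\theta_n$. If $\theta_n=0$, it is $x_n$. By Lemma 2.6,

$$\|w_n-p\|^2\le\|x_n-p\|^2-\kappa b_n\sum_i\|x_n-T_ix_n\|^2\qquad(p\in\mathcal F),\tag{3.15}$$

where $\kappa=a(1-2\beta-L^2\beta^2)>0$. In particular, $\{x_n\}$ is bounded.

Put $d_n=\operatorname{dist}(x_n,\mathcal F)^2$ and $d=\operatorname{dist}(u,\mathcal F)^2$. Convexity of the squared distance and (3.15) give

$$d_{n+1}\le d_n+d\alpha_n-\kappa b_n\sum_i\|x_n-T_ix_n\|^2.$$

Fix $\varepsilon>0$. By compactness there is $\gamma>0$ such that

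$$d_{n+1}\le d_n+d\alpha_n-\gamma b_n\qquad\text{whenever }d_n\ge\varepsilon.$$

By (3.1) there is $n_0$ such that, for $m\ge n\ge n_0$,

$$d\alpha_n\le\varepsilon,\qquad d\sum_{k=n}^m\alpha_k\le\varepsilon+\frac\gamma2\sum_{k=n}^mb_k.$$

Since $\sum b_n=\infty$, we have $d_n<\varepsilon$ for some $n\ge n_0$. Every later stretch of indices on which $d_n\ge\varepsilon$ begins with a value below $2\varepsilon$, and so remains below $3\varepsilon$. Hence $d_n\to0$.

With $q=P_{\mathcal F}u$, it follows that $\limsup\langle u-q,x_n-q\rangle\le0$. Now (2.4), (3.15) and Lemma 2.7 give $x_n\to q$. $\square$

For example, under the hypotheses of Theorem 3.4, let $\alpha_n=1/(n+2)$ and let $\theta_n$ and $\beta_n$ both have order $n^{-s}$. Then convergence holds for all $L$-families exactly when $s<\frac12$.

For nonexpansive mappings, Lemma 2.5 applies directly to Halpern's iteration, with no relaxation of the mappings.

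**Corollary 3.5** *Let $T_1,\dots,T_N:C\to C$ be nonexpansive with $\mathcal F\ne\emptyset$, and let each be differentiable at some point of $\mathcal F$. If $\sigma$ is normal, then for all $x_0,u\in C$ the sequence*

$$x_{n+1}=\frac1{n+2}\,u+\frac{n+1}{n+2}\,T_{\sigma_n}x_n$$

*converges strongly to $P_{\mathcal F}u$.*

*Proof* The sequence is bounded, and $x_{n+1}-T_{\sigma_n}x_n\to0$. Take $U_i=T_i$ and $v_k=x_k$. Lemmas 2.5(i), 2.2 and 2.1 give (2.2), so $\mu(x_k)\in\mathcal F$ for every Cesàro mean $\mu$. With $q=P_{\mathcal F}u$, summation of (2.4) gives

$$(n+1)\|x_n-q\|^2\le\|x_0-q\|^2+2\sum_{k=1}^n\langle u-q,x_k-q\rangle.$$

For a suitable Cesàro mean, therefore, $\limsup\|x_n-q\|^2\le2\langle u-q,\mu(x_k)-q\rangle\le0$. $\square$

Taking $T_i=I-A_i$ in Theorem 3.2 gives the corresponding statement for common zeros.

**Corollary 3.6** *Let $L>1$, and let $A_1,\dots,A_N:H\to H$ be monotone and $(L-1)$-Lipschitz. Suppose that each is differentiable at a common zero of the family. With the parameters (3.6) and (3.7), the sequence*

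$$x_{n+1}=\alpha_nu+(1-\alpha_n)(x_n-\theta_nA_{j(n)}x_n)$$

*converges strongly to the common zero nearest to $u$.*

## 4 Examples

The following examples concern the hypotheses on the order and on differentiability. In both, $H=\mathbb C$ is regarded as a real plane, $N=2$, and $x_0=u=1$.

**Example 4.1** *No periodic order can replace the normal order in Theorem 3.2 or Corollary 3.5, even for linear mappings.*

Let $\sigma$ have period $P$, with the letters $1$ and $2$ occurring $n_1$ and $n_2$ times in a period. Choose real numbers $\omega_1,\omega_2$, not both zero, with $n_1\omega_1+n_2\omega_2=0$. Put $\omega=\max_j|\omega_j|$ and $T_jx=(1-\mathrm i\omega_j)x$. For $L>1$ and small $\omega$, this is an $L$-family with $\mathcal F=\{0\}$.

Divide each interval $[k\tau,(k+1)\tau]$ into $(k+1)^2$ equal steps. Then (3.6) holds and $\sum\theta_n^3<\infty$. With $\beta_1=\beta_2=0$, the iterate $x_n$ of (3.8) is a convex combination of the products

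$$\prod_{l=m}^{n-1}(1-\mathrm i\theta_l\omega_{j(l)}),\qquad0\le m\le n.$$

Each product has modulus at least $1$. The terms $\theta_l\omega_{j(l)}$ sum to zero over each period, and $|\arctan s-s|\le|s|^3$. The argument of each product is therefore at most $2P\tau\omega+\omega^3\sum\theta_l^3$ in absolute value. For small $\omega$ this is less than $\pi/3$, so $\operatorname{Re}x_n\ge\frac12$ for all $n$.

For Corollary 3.5, the same argument applies to the rotations $T_jx=\exp(\mathrm i\omega_j)x$.

**Example 4.2** *Corollary 3.5 fails if differentiability is dropped for one mapping.*

Let $T_1x=|x|\exp(\mathrm i\pi/4)$ and $T_2x=\bar x$. Both are nonexpansive, $T_2$ is real-linear, and $\mathcal F=\{0\}$. Both preserve the modulus and map the sector $|\arg x|\le\pi/4$ into itself.

Consider $x_{n+1}=\alpha_nu+(1-\alpha_n)T_{\sigma_n}x_n$ with any order and any $\alpha_n\in[0,1]$. Projecting onto the direction of $T_{\sigma_n}x_n$ gives

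$$|x_{n+1}|\ge\alpha_n/\sqrt2+(1-\alpha_n)|x_n|.$$

Hence $|x_n|\ge1/\sqrt2$ for all $n$.

**Remark 4.3** If $\dim H\ge2$ and $L>1$, Theorems 3.1 and 3.2 show that the least number of mappings that must keep an inner step in (1.1), for convergence on all $L$-families, is exactly $N-1$. In the two-mapping scheme (3.1) of [8], either inner step can be removed after changing the weights, but not both.

**Remark 4.4** The example of Chidume and Mutangadura [2] concerns one mapping, so anchoring repairs the failure it exhibits [3, 4]. Theorem 3.1 shows that for two mappings no choice of anchor weights gives a general repair.

**Remark 4.5** Hypothesis (a) of Theorem 3.2 holds for all affine and all Fréchet differentiable families. It also holds under the interior assumption of [6], since every $T_i$ is then the identity near a point of $\mathcal F$. In Corollary 3.5, differentiability and a normal order take the place of Bauschke's condition [5] on compositions. Neither result gives a rate of convergence, and we do not claim that omitting inner steps reduces the total work.
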